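# The cost of convex relaxation in sparse spectral clustering on nearest-neighbor graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse spectral clustering looks for a projection matrix with small Laplacian energy and small entrywise ℓ₁ norm. In practice the projections are replaced by their convex hull. We determine how much this changes the problem on the nearest-neighbor Gaussian graphs used for cancer subtyping. For samples from a $d$-dimensional manifold and a wide range of penalties, the ratio of the two optimal values converges to a constant that does not depend on the manifold, the density or the kernel width. This constant is strictly between 1 and 1.47 for every dimension and number of clusters, and it tends to $\pi e/8=1.0674\ldots$ as $d\to\infty$. Although the values are close, the rank of the convex solution diverges, and for large $d$ its leading eigenvalues carry a vanishing share of its trace. The main tool is a Nash inequality for positive semidefinite kernels, whose best dimension-free constant we show to be exactly 4.

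**Keywords:** Fantope; Nash inequality; Spectral clustering

## 1 Introduction

Spectral clustering represents $n$ samples by a projection matrix of rank $C$, which is block diagonal when the similarity graph has $C$ components. Lu et al. (2016) proposed to encourage this structure with an ℓ₁ penalty. For tractability they optimized over the convex hull of the projections, called the Fantope. The same program appears in sparse principal component analysis (Vu et al., 2013) and in electronic structure calculations (Lai et al., 2015). Park et al. (2021) combined it with locally scaled nearest-neighbor kernels to cluster cancer patients from several omics data types. They gave conditions under which well-separated clusters survive the error caused by the relaxation.

The size of that error is less well understood. Lai et al. (2015) observed fractional eigenvalues numerically, and Lu et al. (2018) developed an algorithm for the nonconvex problem. For a related rank-one program on arbitrary graphs, Raghavendra et al. (2010) obtained an approximation factor $O(\log(1/\delta))$, where $\delta$ is the allowed support fraction. This factor diverges as solutions become localized. Large-sample limits of nearest-neighbor Laplacians are available without the penalty (Calder and García Trillos, 2022). To our knowledge, the relaxation error has not been determined on such graphs.

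In this article, we show that both optimal values are governed by versions of Nash's inequality. The nonconvex problem leads to the classical constant of Carlen and Loss (1993), which is asymptotic to $\pi ed/2$. The convex problem leads to a different constant, and we prove that it is asymptotic to $4d$. For this we adapt the Mellin transform method that OpenAI (2026) used for the Cohn–Elkies sphere packing program. A separate argument shows that the relaxation is strict in every dimension. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Sparse spectral clustering

Given samples $x_1,\dots,x_n$, let $\mu_i$ be the mean distance from $x_i$ to its $g$ nearest neighbors. Following Park et al. (2021), set

$$S_{ij}=\exp\left\{-\frac{2\|x_i-x_j\|^2}{\sigma^2(\mu_i+\mu_j)^2}\right\}$$

if either sample is among the $g$ nearest neighbors of the other, and $S_{ij}=0$ otherwise. Let $D$ be the diagonal matrix of row sums of $S$, let $W=D^{-1/2}SD^{-1/2}$, and put

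$$\Psi(P)=\epsilon\|P\|_F^2+\langle I-W,P\rangle+\lambda\|P\|_1 .$$

We compare the following minima over symmetric matrices:

$$V_1=\min\{\Psi(P):P^2=P,\ \operatorname{tr}P=C\},\tag{1}$$

$$V_2=\min\{\Psi(P):0\preceq P\preceq I,\ \operatorname{tr}P=C\}.\tag{2}$$

These are problems (1) and (2) of Park et al. (2021), with the constant $\operatorname{tr}P=C$ restored so that the middle term is the Laplacian energy.

### 2.2 Sampling model

Write $a\ll b$ if $a/b\to0$ as $n\to\infty$.

**Assumption 1.** The samples are i.i.d. from a continuous positive density $f$ on a compact smooth $d$-dimensional submanifold $\mathcal M$ of Euclidean space, without boundary and possibly disconnected. The parameters $C$ and $\sigma$ are fixed, and

$$\log n\ll g\ll n,\qquad \frac1n\Big(\frac gn\Big)^{2/d}\ll\lambda\ll\frac1g,\qquad 0\le\epsilon\ll(\lambda g)^{2/(d+2)}.$$

A smooth unit vector concentrated on $m$ nearby samples has energy of order $(g/m)^{2/d}$ and penalty of order $\lambda m$. The range of $\lambda$ above is the one in which these balance at $g\ll m\ll n$. It always contains $\lambda=1/n$. Both $\epsilon=0$ and $\epsilon=n^{-3}$ are allowed.

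### 2.3 Nash's inequality for embeddings

An *embedding* is a map $v=(v_1,\dots,v_k):\mathbb R^d\to\mathbb R^k$ with components in $H^1\cap L^1$. The kernel $v(x)\cdot v(y)$ is a continuum version of $P$. Its trace, energy and ℓ₁ norm are

$$N(v)=\int|v|^2,\qquad T(v)=\int|\nabla v|^2,\qquad L(v)=\iint|v(x)\cdot v(y)|\,dx\,dy .$$

For $v\ne0$, the quotient

$$\mathcal R(v)=T(v)L(v)^{2/d}/N(v)^{1+2/d}$$

is invariant under dilation and scalar multiplication. Let $\nu_{d,C}$ be its infimum over embeddings with $C$ orthonormal components. Let $\bar\nu_d$ be its infimum over all embeddings, with $k$ unrestricted.

The number $\nu_d=\nu_{d,1}$ is the best constant in Nash's inequality $\|\nabla u\|_2^2\|u\|_1^{4/d}\ge\nu_d\|u\|_2^{2+4/d}$. Carlen and Loss (1993) proved that

$$\nu_d=\frac d2\Big(1+\frac d2\Big)^{-1-2/d}\omega_d^{2/d}\,j_{d/2}^2,\tag{3}$$

where $\omega_d$ is the volume of the unit ball and $j_{d/2}$ is the first positive zero of the Bessel function $J_{d/2}$. In particular, $\nu_1=16\pi^2/27$ and $\nu_d/d\to\pi e/2=4.269\ldots$.

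Theorem 1 gives the corresponding constant when the rank is unrestricted.

**Theorem 1.** *For every $d\ge1$ and every embedding $v$,*

$$T(v)\,L(v)^{2/d}\ge4d\,N(v)^{1+2/d}.$$

*The constant 4 cannot be increased. More precisely, $4d\le\bar\nu_d\le4d+O(d^{2/3})$.*

For comparison, the Fourier argument in Nash (1958) applies to embeddings and gives $\bar\nu_d\ge(2\pi/e-o(1))d$. The inequality in Edwin (2026, Theorem 1.3) improves this to $(\pi-o(1))d$. Our lower bound follows the approach of OpenAI (2026, Chapter 1), and $4d$ corresponds to the frequency radius $\sqrt d/\pi$ found there. The upper bound requires a positive definite function of nearly minimal $L^1$ norm, which we construct explicitly.

Theorem 2 states that no bounded rank suffices, even in low dimension.

**Theorem 2.** *For all $d,k\ge1$, the infimum of $\mathcal R$ over embeddings with $k$ components is strictly larger than $\bar\nu_d$.*

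## 3 Results

### 3.1 The relaxation gap

Put $\theta=d/(d+2)$ and $\eta(t)=\exp\{-(d+1)^2t^2/(2\sigma^2d^2)\}1_{\{t\le1\}}$. Define

$$m_0=\int_{\mathbb R^d}\eta(|y|)\,dy,\qquad \kappa=\frac1{2dm_0}\int_{\mathbb R^d}|y|^2\eta(|y|)\,dy,\qquad t_n=\Big(1+\frac d2\Big)\Big(\frac{2\kappa}d\Big)^{\theta}\Big(\frac{\lambda g}{\omega_d}\Big)^{1-\theta}.$$

Theorem 3 identifies both optimal values to first order.

**Theorem 3.** *Under Assumption 1, almost surely $V_1/t_n\to C\nu_{d,C}^{\theta}$ and $V_2/t_n\to C\bar\nu_d^{\,\theta}$. Hence*

$$V_1/V_2\to\operatorname{Gap}(d,C):=(\nu_{d,C}/\bar\nu_d)^\theta .$$

*For all $d$ and $C$,*

$$1<\operatorname{Gap}(d,C)\le\Big(\frac{\nu_d}{4d}\Big)^{\theta}<\frac{4\pi^2}{27}.$$

*If $d\to\infty$ and $\log C=o(d)$, then $\operatorname{Gap}(d,C)\to\pi e/8$.*

The limit depends on the data only through their intrinsic dimension. By (3), it is below 1.14, 1.21, 1.24 and 1.29 for $d=1,2,3$ and $10$, respectively.

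### 3.2 The spectrum of the convex solution

Cluster labels are normally computed from the $C$ leading eigenvectors of a solution $\hat P$ of (2). Theorem 4 shows that these eigenvectors can represent very little of $\hat P$.

**Theorem 4.** *Under Assumption 1, let $\hat P$ be any solution of (2), and let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\hat P/C$. Almost surely, $\operatorname{rank}\hat P\to\infty$ and*

$$\limsup_{n\to\infty}\sum_{a:\ p_a\ge1.03^{-d}}p_a\le\varepsilon_d,$$

*where $\varepsilon_d$ depends only on $d$ and tends to zero as $d\to\infty$.*

In particular, $\limsup_n(p_1+\dots+p_C)\le\varepsilon_d+C\cdot1.03^{-d}$. For large $d$, the convex program therefore estimates the optimal value to within seven percent, while spreading almost all of its trace over at least exponentially many directions.

## 4 Discussion

We have shown that, on nearest-neighbor graphs, the Fantope relaxation has a small but strictly positive relative error, with limit $\pi e/8-1$ in high dimension. Closeness of the optimal values does not make the convex solution close to a projection.

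The results concern one view and one kernel, and they describe optimal values and eigenvalues rather than misclassification rates. The limit in $n$ is taken before the limit in $d$, and the bound $\varepsilon_d$ is only asymptotic. The choice $\lambda=C/n^2$ of Park et al. (2021) satisfies Assumption 1 when $d=1$ and $g\ll\sqrt n$, and lies below our range when $d\ge2$. Our results do not contradict their consistency theorem.

We do not know the exact value of $\bar\nu_d$ for any fixed $d$, or whether $\nu_{d,C}=\nu_d$ for all $C$. It also remains open whether the largest eigenvalue of $\hat P$ tends to zero in fixed dimension.

## Supplementary Material

We use $\hat\phi(\xi)=\int\phi(x)e^{-2\pi ix\cdot\xi}dx$. Auxiliary symbols are local to each section.

### A Preliminaries

Testing the kernel $v(x)\cdot v(y)$ against $\operatorname{sgn}v_a(x)\operatorname{sgn}v_a(y)$ gives

$$\|v_a\|_1^2\le L(v).\tag{4}$$

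By calculus, for $a,b>0$,

$$\min_{R>0}\{aR^{-2}T(v)+bR^dL(v)\}=(1+d/2)(2a/d)^\theta b^{1-\theta}N(v)\mathcal R(v)^\theta.\tag{5}$$

Suppose that $v$ has $C$ components and Gram matrix $\Sigma$ with $\|\Sigma-I\|_{\rm op}\le\delta\le1/2$. Then $w=\Sigma^{-1/2}v$ is orthonormal and $\|\Sigma^{-1}-I\|_{\rm op}\le2\delta$, so by (4),

$$T(w)\le(1+2\delta)T(v),\qquad L(w)\le(1+2C^2\delta)L(v).\tag{6}$$

The same argument applies to vectors in $\mathbb R^n$.

Let $\mathcal P_d$ consist of the real, even, continuous $\phi\in L^1(\mathbb R^d)$ for which $\hat\phi$ is a probability density with finite second moment. Write $M_\alpha(\phi)=\int|\xi|^\alpha\hat\phi$.

**Lemma S1.** $\bar\nu_d=4\pi^2\inf_{\phi\in\mathcal P_d}M_2(\phi)\|\phi\|_1^{2/d}$, *and* $\bar\nu_{d+d'}\le\bar\nu_d+\bar\nu_{d'}$.

*Proof.* Put $\phi_v(z)=\int v(x+z)\cdot v(x)\,dx$, so that $\hat\phi_v=|\hat v|^2$. If $N(v)=1$, then $\phi_v\in\mathcal P_d$, $4\pi^2M_2(\phi_v)=T(v)$ and $\|\phi_v\|_1\le L(v)$.

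Conversely, let $\phi\in\mathcal P_d$. Choose $\xi_1,\xi_2,\dots$ whose empirical measures converge weakly to $\hat\phi$, with convergence of second moments. For $\chi\in C_c^\infty$ with $\|\chi\|_2=1$, set

$$v(x)=k^{-1/2}\chi(x)\big(\cos2\pi\xi_j\cdot x,\ \sin2\pi\xi_j\cdot x\big)_{j\le k}.$$

Then $N(v)=1$ and $T(v)\to\|\nabla\chi\|_2^2+4\pi^2M_2(\phi)$ as $k\to\infty$. By dominated convergence and Young's inequality,

$$L(v)\to\iint|\chi(x)\chi(y)\phi(x-y)|\le\|\phi\|_1 .$$

Letting $\|\nabla\chi\|_2\to0$ proves the formula. For subadditivity, dilate two functions to have $L^1$ norm one and take their tensor product. ∎

We use the Riesz potential identity (Stein, 1970, Chapter V, §1). If $\phi,\hat\phi\in L^1$ and $0<\Re s<d$, then

$$F(s)=\gamma(s)G(s),\qquad \gamma(s)=\pi^{s-d/2}\frac{\Gamma((d-s)/2)}{\Gamma(s/2)},\tag{7}$$

where $F(s)=\int\hat\phi(\xi)|\xi|^{-s}d\xi$ and $G(s)=\int\phi(x)|x|^{s-d}dx$. It follows by writing $|\xi|^{-s}$ as an integral of Gaussians. On $\Re s=d/2$ it extends to radial $L^2$ functions by Plancherel's theorem for the Mellin transform.

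For even $d=2m$, a real $w\ge d$ and an integer $K\ge1$, define

$$A=\{(2k+1)w+2j:\ 0\le k<K,\ 0\le j<m\},\qquad\beta(z)=\prod_{a\in A}\frac{a-z}{a+z}.$$

Then $|\beta(it)|=1$. Telescoping in $k$ and the gamma recurrence give

$$|\beta(w+it)|=\prod_{j<m}\frac{|2j+it|}{|2Kw+2j+it|},\qquad|\gamma(d+it)|=\frac{(2\pi)^m}{\prod_{j<m}|2j+it|}.\tag{8}$$

Finally, the Wallis product $\Omega_K=\prod_{k<K}\frac{2k+1}{2k+2}$ satisfies $K\Omega_K^2\uparrow1/\pi$.

### B Proof of the lower bound in Theorem 1

The use of a maximum principle for (7) on a strip comes from OpenAI (2026); see also Edwin (2026). Here the finite product $\beta$ replaces the Poisson integral.

**Lemma S2.** *For $\alpha\in\{1,2\}$, uniformly over $\phi\in\mathcal P_d$ as $d\to\infty$,*

$$M_\alpha(\phi)^{2/\alpha}\|\phi\|_1^{2/d}\ge(1-o(1))\,d/\pi^2 .$$

*Proof.* Dilate so that $\|\phi\|_1=1$. Tensoring with $e^{-\pi x^2}$ preserves this norm and increases $M_\alpha^{1/\alpha}$ by at most one, so we may assume $d=2m$.

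Take $w=d+\alpha$, and consider $\Phi(s)=F(s)\beta(s+\alpha)$ on $-\alpha\le\Re s\le d$. For $\Re s\le m$ it is bounded and continuous, because $\hat\phi$ is bounded and has a second moment. For $\Re s\ge m$ we use (7). There $G$ is bounded and continuous, the pole of $\gamma$ at $d$ is cancelled by the zero of $\beta$ at $w$, and $\gamma$ is bounded away from that pole by Stirling's formula. Thus $\Phi$ extends boundedly and continuously to the closed strip, and is analytic inside.

On the left boundary, $|\Phi|\le M_\alpha$. On the right boundary $|G|\le1$, so (8) gives $|\Phi|\le\{\pi/(Kw)\}^m$. Since $F(0)=1$, the three-lines theorem yields

$$\beta(\alpha)\le\Big(\frac{\pi M_\alpha^{2/\alpha}}{Kw}\Big)^{\alpha d/(2w)}.$$

For fixed $K$ and $d\to\infty$, Riemann sums give $2\sum_{a\in A}1/a\to-\log\Omega_K$, and hence $\beta(\alpha)\to\Omega_K^\alpha$. Therefore $\liminf M_\alpha^{2/\alpha}/d\ge K\Omega_K^2/\pi$. Now let $K\to\infty$. ∎

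By Lemmas S1 and S2, $\bar\nu_d/d\ge\liminf_{j\to\infty}\bar\nu_{jd}/(jd)\ge4$ for every $d$. ∎

### C Proof of the upper bound in Theorem 1

By subadditivity, it suffices to treat even $d=2m\ge64$. We prescribe $F$ so that the preceding argument is nearly an equality, and then prove that $F$ comes from a probability density.

Take $w=K=d$ in the definition of $A$, and put

$$\rho=d^{2/3},\qquad b=10/\rho^2,\qquad c=\rho/7,\qquad\tau=2\sum_{a\in A}1/a .$$

Then $\min A=d\ge4\rho$, $c>2$ and $\sum_Aa^{-3}\le d^{-2}=\rho^{-3}$. Comparing sums with integrals gives $e^{-\tau}\le\Omega_d\le(\pi d)^{-1/2}$. Define

$$\ell(s)=\frac{bs^2}2+\sum_{a\in A}\Big\{\log\Big(1+\frac sa\Big)-\log\Big(1-\frac sa\Big)-\frac{2s}a\Big\}.$$

The function $e^{\ell(s)}=e^{bs^2/2-\tau s}/\beta(s)$ is analytic for $\Re s<d$ and has Gaussian decay in vertical strips. Hence

$$q(u)=\frac1{2\pi i}\int_{\Re s=x}e^{\ell(s)+su}\,ds$$

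is real, does not depend on $x<d$, and is $O(e^{xu})$ for each such $x$. Moreover, $\int q(u)e^{-su}du=e^{\ell(s)}$ for $\Re s<d$.

**Step 1: $q(u)\ge0$ for $u\le7/\rho$.** We integrate along a steepest descent curve, described as in Biane (1997). Let $h(s)=\ell(s)+su$. Then

$$h'(-\rho)=u-\frac{10}\rho+\sum_A\frac{2\rho^2}{a(a^2-\rho^2)}\le u-\frac7\rho\le0,$$

while $h'(x)\to\infty$ as $x\uparrow d$. Let $x_0$ be the largest zero of $h'$ in $[-\rho,d)$. For $y>0$,

$$J(x,y):=\frac{\Im h(x+iy)}y=bx+u-\tau+\int_{\mathbb R}\frac{\#\{a\in A:a\le|t|\}}{(x-t)^2+y^2}\,dt .$$

Thus $\partial_yJ<0$. Also $J(x,0+)$ equals $h'(x)$ for $|x|<d$ and $+\infty$ for $x\ge d$. Finally $J(x,\infty)=b(x-x_1)$, where $x_1=(\tau-u)/b$.

It follows that $x_0<x_1$, and that $J(x,y(x))=0$ defines a smooth positive function on $(x_0,x_1)$. By continuity of $J$, $y(x)\to0$ at $x_0$ and $y(x)\to\infty$ at $x_1$. The function $H(x)=h(x+iy(x))$ is real, and $H'=(1+iy')h'$. The Cauchy–Riemann equations give, on this curve,

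$$\frac{H'}{1+y'^2}=\Re h'=\partial_y\Im h=y\,\partial_yJ<0 .$$

Deform the upper half of the line $\Re s=x_0$ onto the curve, which is allowed by the Gaussian decay. Since $ye^H$ vanishes at both ends,

$$\pi q(u)=\Im\int_{x_0}^{x_0+i\infty}e^{h(s)}ds=\int_{x_0}^{x_1}e^Hy'\,dx=-\int_{x_0}^{x_1}yH'e^H\,dx\ge0 .$$

**Step 2: removing the negative part.** For $0\le x\le\rho$, the power series gives $bx^2/2-x^3/\rho^3\le\ell(-x)\le bx^2/2$. So $\ell(-c)\ge0$ and $\ell(-\rho)\le5$. Using $(a-\rho)^{-2}-(a+\rho)^{-2}\le8\rho/a^3$, we obtain

$$\Re\ell(-\rho+it)-\ell(-\rho)=-\frac{bt^2}2+\frac12\sum_A\log\frac{1+t^2/(a-\rho)^2}{1+t^2/(a+\rho)^2}\le-\frac{t^2}{\rho^2}.$$

Therefore $|q(u)|\le\rho e^{5-\rho u}/(2\sqrt\pi)$, and

$$\int_{7/\rho}^\infty e^{cu}|q(u)|\,du\le\frac7{12e\sqrt\pi}<1\le\int_{\mathbb R}e^{cu}q(u)\,du .$$

Together with Step 1, this shows that

$$\tilde q(u)=ce^{-cu}\int_{-\infty}^ue^{cr}q(r)\,dr\ge0\quad\text{for all }u .$$

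This is an average over dilations, a device also used by Zubrilina (2026).

Let $s_d$ be the area of the unit sphere, and define $\hat\phi(\xi)=\tilde q(\log|\xi|)/(s_d|\xi|^d)$. Its transform in (7) is

$$F(s)=\frac{c}{c+s}\,e^{\ell(s)},\qquad-c<\Re s<d .$$

Thus $\hat\phi$ is a probability density with $M_2=F(-2)\le1+O(1/\rho)$. It lies in $L^2$, because $\tilde q(u)=O(e^{xu})$ for each $x\in(-c,d)$.

**Step 3: the $L^1$ norm.** By (7), the Mellin transform of $\phi$ on $\Re s=m$ is

$$G(s)=\frac{F(s)}{\gamma(s)}=\frac{\pi^{m-s}\Gamma(s/2)}{2\Gamma(1+m-s/2)}\cdot\frac{c\,e^{bs^2/2-\tau s}}{c+s}\cdot\frac{\prod_{a\in A}(a+s)}{\prod_{a\in A\setminus\{d\}}(a-s)}.$$

This function is analytic on $m\le\Re s\le d$ and has Gaussian decay there. Moving the inversion contour to $\Re s=d$ gives

$$s_d|x|^d\phi(x)=\frac1{2\pi}\int G(d+it)|x|^{-it}dt .$$

By Cauchy–Schwarz and Plancherel in the variable $\log|x|$,

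$$\|\phi\|_1\le\|G(d+i\,\cdot)\|_2+\|G'(d+i\,\cdot)\|_2 .$$

From (8) and the bound on $e^{-\tau}$,

$$|G(d+it)|\le e^{5\rho-5t^2/\rho^2}(2\pi^2d)^{-m}\prod_{j<m}|2d^2+2j+it|\le2\Big(\frac d{\pi^2}\Big)^me^{5\rho-t^2/\rho^2}.$$

Here each factor of the product was bounded by $(2d^2+d)e^{t^2/(8d^4)}$. The formula for $G$ also gives $|G'/G|=O(d^2+|t|)$ on this line. Hence $\|\phi\|_1\le d^{O(1)}e^{5\rho}(d/\pi^2)^m$, and Lemma S1 yields $\bar\nu_d\le4d\{1+O(d^{-1/3})\}$. ∎

### D Proof of Theorem 2

Let $E=(1+d/2)(2\bar\nu_d/d)^\theta$. By (5), $\mathcal D(v):=T(v)+L(v)-EN(v)\ge0$ for every embedding. If the theorem fails for $k$, then after dilation there are $k$-component embeddings $v^n$ with $N(v^n)=1$ and $\mathcal D(v^n)\to0$.

**Step 1: a minimizer exists.** We use concentration-compactness (Lions, 1984). By (4), $v^n$ is bounded in $H^1\cap L^1$. Choose a mollifier $\varphi$ with $\|v^n-\varphi*v^n\|_2\le1/2$ for all $n$. Then $1/4\le\|\varphi*v^n\|_\infty\|v^n\|_1$, so after translations $|\varphi*v^n(0)|$ is bounded below. A subsequence converges weakly in $H^1$ and locally in $L^2$ to an embedding $v\ne0$.

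Take smooth $\chi,\zeta\ge0$ with $\chi^2+\zeta^2=1$, where $\chi$ has compact support and equals one near the origin. Put $\chi_R=\chi(\cdot/R)$ and $\zeta_R=\zeta(\cdot/R)$. Then

$$T(\chi_Rv^n)+T(\zeta_Rv^n)=T(v^n)+O(R^{-2}).$$

Also $L(\chi_Rv^n)+L(\zeta_Rv^n)\le L(v^n)$, since $\chi_R(x)\chi_R(y)+\zeta_R(x)\zeta_R(y)\le1$. Because $\mathcal D(\zeta_Rv^n)\ge0$, we get $\mathcal D(\chi_Rv^n)\le\mathcal D(v^n)+O(R^{-2})$.

Letting $n\to\infty$ and then $R\to\infty$ gives $\mathcal D(v)=0$. After rotating $\mathbb R^k$ and deleting zero components, we may assume that the components of $v$ are linearly independent.

**Step 2: a dual certificate.** The functions $\phi_w$, over all embeddings $w$, form a convex cone $\mathcal K$. On this cone $\Lambda(\phi)=\int(4\pi^2|\xi|^2-E)\hat\phi$ is additive. Lemma S1 and the calculation in (5) give $\Lambda(\phi)+\|\phi\|_1\ge0$. Hence

$$\Pi(u)=\inf_{\phi\in\mathcal K}\{\Lambda(\phi)+\|u+\phi\|_1\}$$

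is sublinear on real $L^1$, with $|\Pi(u)|\le\|u\|_1$ and $\Pi(-\phi)\le\Lambda(\phi)$. The Hahn–Banach theorem provides a function $Z$ with $|Z|\le1$ and $\Lambda(\phi)+\int Z\phi\ge0$ on $\mathcal K$. We may take $Z$ even. In particular,

$$Q(u)=\|\nabla u\|_2^2-E\|u\|_2^2+\langle u,Z*u\rangle\ge0\quad\text{on }H^1\cap L^1 .$$

Now

$$0=\mathcal D(v)=\sum_aQ(v_a)+\iint\big\{|v(x)\cdot v(y)|-Z(x-y)\,v(x)\cdot v(y)\big\}.$$

Every term is nonnegative and so vanishes. Each $v_a$ therefore minimizes $Q$, and we obtain

$$(\Delta+E)v=Z*v,\qquad\int|v(x)\cdot v(y)|\,dx=(Z*v)(y)\cdot v(y)\quad\text{for a.e. }y.\tag{9}$$

**Step 3: $v$ has compact support.** This is a familiar effect of $L^1$ penalties (Ozoliņš et al., 2013). For every mollifier $\varphi$, the function $\varphi*Z*v=\{(\Delta+E)\varphi\}*v$ vanishes at infinity. Since $Z*v$ is uniformly continuous, it also vanishes at infinity. By linear independence, the integral in (9) is at least $c|v(y)|$ for some $c>0$. So $v=0$ a.e. outside some closed ball $B$.

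**Step 4: contradiction.** Suppose that $u\in L^2$ is supported in $B$ and solves $(\Delta+E)u=Z*u$. Then $\Delta u$ is a function supported in $B$, and $\|\Delta u\|_2\le(E+|B|)\|u\|_2$. Convolution commutes with $\Delta$, so $\Delta u$ solves the same equation. By induction, $\|\Delta^jv\|_2\le(E+|B|)^j\|v\|_2$ for all $j$. This forces $\hat v$ to have compact support. But $\hat v$ is entire by Step 3, so $v=0$, a contradiction. ∎

### E From the graph to the continuum

We use cells and smoothing in the manner of Burago et al. (2014) and Calder and García Trillos (2022), with additional control of the ℓ₁ norm.

Fix a small $\delta>0$. Constants in $O(\delta)$ depend only on $d,\sigma,C$. The constant $c_\delta$ may also depend on $\delta,\mathcal M,f$. All statements hold almost surely for large $n$. With $r_n=(g/n)^{1/d}$, Assumption 1 says that $r_n^2\ll t_n\ll1$ and $\epsilon\ll t_n$.

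Cover $\mathcal M$ by balls $B(z_j,\varrho)$, $j\le J$, centered on $\mathcal M$. Take $\varrho$ so small that, on $\mathcal M\cap B(z_j,4\varrho)$, projection onto the tangent space at $z_j$ is a chart that changes distances by a factor within $1\pm\delta$. We also require the projected density to be within a factor $1\pm\delta$ of $f(z_j)$. Measure lengths in chart $j$ in units of $\{g/(n\omega_df(z_j))\}^{1/d}$, and let $y_i$ be the coordinate of $x_i$.

Tile each chart by cubes of diameter $\delta$, discarding incomplete cubes. There are $O_\delta(n)$ cubes, each with expected count of order $g\gg\log n$. By the Chernoff bound and the Borel–Cantelli lemma, all counts are within a factor $1\pm\delta$ of their means. Split each cube into cells of equal volume, one for each of its samples. The cell $Q_i^j$ of $x_i$ lies within distance $\delta$ of $y_i$ and has volume $(1+O(\delta))\omega_d/g$.

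For $x_i\in B(z_j,3\varrho)$, the number of samples within $t\le2$ units of $x_i$ is therefore $g\{t^d+O(\delta)\}$. In these units, its $g$th neighbor is at distance $1+O(\delta)$, and $\mu_i=d/(d+1)+O(\delta)$. So all edges have Euclidean length at most $c_\delta r_n$. For distinct samples in $B(z_j,3\varrho)$,

$$\eta_-(y-y')\le S_{ik}\le\eta_+(y-y'),\qquad y\in Q_i^j,\ y'\in Q_k^j,\tag{10}$$

where $\eta_\pm(y)=\eta(\max\{|y|\mp c_0\delta,0\})$ and $c_0=c_0(d,\sigma)$. Summing over $k$ gives $D_{ii}=(1+O(\delta))\bar D$ for every $i$, where $\bar D=gm_0/\omega_d$. For $e\in\mathbb R^n$, put $u_i=(\bar D/D_{ii})^{1/2}e(i)$. Then

$$\mathcal E(e):=e^T(I-W)e=\frac1{2\bar D}\sum_{i,k}S_{ik}(u_i-u_k)^2.\tag{11}$$

**Lemma S3.** *For every $P=\sum_ae_ae_a^T$ there is a linear map $\mathcal I:\mathbb R^n\to H^1\cap L^1$ such that, for all $e\in\mathbb R^n$ and for $v=(\mathcal Ie_a)_a$:*

*(i)* $\kappa\|\nabla\mathcal Ie\|_2^2\le(1+O(\delta))\mathcal E(e)+c_\delta r_n^2\|e\|^2$;

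*(ii)* $\big|\|\mathcal Ie\|_2^2-\|e\|^2\big|\le O(\delta)\|e\|^2+c_\delta\mathcal E(e)$;

*(iii)* $(g/\omega_d)L(v)\le(1+O(\delta))\|P\|_1$.

*Proof.* Give $x_i$ the mass $\sum_k|P_{ik}|$. Split each annulus $\varrho<|x-z_j|<2\varrho$ into $\lceil J^2/\delta\rceil$ shells of equal width, and choose one of least mass. The chosen shells have total mass at most $\delta\|P\|_1/J$.

Let $\vartheta_j$ equal 0 inside the $j$th shell and $\pi/2$ outside it, interpolating linearly in the radius. Set $\chi_j=\cos\vartheta_j\prod_{l<j}\sin\vartheta_l$. These functions are $c_\delta$-Lipschitz, and $\sum_j\chi_j^2=1$ on $\mathcal M$. The sum $s_i=\sum_j\chi_j(x_i)$ is at most $\sqrt J$, and equals one off the shells. Hence

$$\sum_{i,k}s_is_k|P_{ik}|\le(1+2\delta)\|P\|_1.\tag{12}$$

Place the charts far apart in one copy of $\mathbb R^d$, and let

$$w=(g/\omega_d)^{1/2}\sum_{j,i}\chi_j(x_i)\,u_i\,1_{Q_i^j}.$$

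Then $\|w\|_2^2=(1+O(\delta))\|e\|^2$. The standard localization identity

$$\sum_j\{\chi_j(x_i)u_i-\chi_j(x_k)u_k\}^2=(u_i-u_k)^2+u_iu_k\sum_j\{\chi_j(x_i)-\chi_j(x_k)\}^2,$$

combined with (10) and (11), gives

$$\int\psi|\hat w|^2=\frac1{2m_0}\iint\eta_-(y-y')\{w(y)-w(y')\}^2\le(1+O(\delta))\mathcal E(e)+c_\delta r_n^2\|e\|^2.$$

Here $\psi(\xi)=m_0^{-1}\int\eta_-(y)(1-\cos2\pi\xi\cdot y)\,dy$. Near the origin $\psi(\xi)=(1+O(\delta))4\pi^2\kappa|\xi|^2$, and elsewhere $\psi$ is bounded below by a positive constant. A sufficiently wide Gaussian density $\varphi$, not depending on $n$, therefore satisfies

$$4\pi^2\kappa|\xi|^2\hat\varphi^2\le(1+O(\delta))\psi,\qquad1-\hat\varphi^2\le c_\delta\psi .$$

Set $\mathcal Ie=\varphi*w$. These two inequalities give (i) and (ii). Convolution with a probability density does not increase $L$, so (12) gives (iii). ∎

### F Proofs of Theorems 3 and 4

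**Upper limits.** Let $v\ne0$ have components in $C_c^\infty$. Such embeddings suffice for both infima, by density in $H^1\cap L^1$ and (6). Let $R$ attain (5) with $a=\kappa$ and $b=\lambda g/\omega_d$. It has order $t_n^{-1/2}$, so $1\ll R\ll1/r_n$. In the first chart, centered at $z_1$, set

$$e_a(i)=\Big(\frac{D_{ii}\,\omega_d}{\bar D\,gR^d}\Big)^{1/2}v_a(y_i/R),$$

and set $e_a(i)=0$ outside that chart. Riemann sums over the cells show that the Gram matrices of $(e_a)$ and $v$ agree, as quadratic forms, up to a factor $1+O(\delta)$. They also give

$$\Big\|\sum_ae_ae_a^T\Big\|_1\le(1+O(\delta))(g/\omega_d)R^dL(v).$$

For $y\in Q_i^1$ and $y'\in Q_k^1$ with $|y-y'|\le2$, Taylor's formula gives

$$v(y_i/R)-v(y_k/R)=R^{-1}\big\{\nabla v(y/R)(y-y')+O(\delta)|\nabla v(y/R)|\big\}+O_v(R^{-2}).$$

By (10) and (11), $\sum_a\mathcal E(e_a)\le(1+O(\delta))\kappa R^{-2}T(v)$.

For problem (1), take $v$ with $C$ orthonormal components, and orthonormalize the $e_a$ using (6).

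For problem (2), start from any $v$ with $N(v)=1$. Replace it by $2C$ disjointly supported translates of $v/\sqrt2$, placed in separate coordinates. This preserves $\mathcal R$, makes $N=C$, and bounds the Gram matrix by $I/2$. Then $\sum_ae_ae_a^T$ is feasible after multiplication by $1+O(\delta)$.

In each case, (5) bounds the objective by $(1+O(\delta))Ct_n\mathcal R(v)^\theta+C\epsilon$. Letting $\delta\to0$ along a sequence gives the two upper limits.

**Lower limits.** Let $P$ solve either problem, so that $\Psi(P)=O(t_n)$. Write its spectral decomposition as $P=\sum_ae_ae_a^T$ with $\|e_a\|^2=Cp_a>0$, and take $v$ from Lemma S3. Since $\sum_a\mathcal E(e_a)\to0$ and $r_n^2\ll t_n$, that lemma and (5) give

$$\sum_a\big|\|v_a\|_2^2-Cp_a\big|=O(\delta),\qquad Ct_n\mathcal R(v)^\theta\le(1+O(\delta))\Psi(P)+o(t_n).\tag{13}$$

For problem (2), use $\mathcal R(v)\ge\bar\nu_d$. For problem (1), part (ii) of the lemma, applied on the range of $P$, shows that the Gram matrix of $v$ is $I+O(\delta)$. So $\mathcal R(v)\ge(1-O(\delta))\nu_{d,C}$ by (6). Letting $\delta\to0$ proves both limits.

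**The gap.** We have

$$C^{-2/d}\nu_d\le\nu_{d,C}\le\nu_d\le d\nu_1 .$$

The first inequality follows by applying Nash's inequality and (4) to each component. The second follows by taking disjoint translates, and the third by taking product functions. Theorem 2 gives $\nu_{d,C}>\bar\nu_d$. The remaining claims of Theorem 3 now follow from Theorem 1 and (3). ∎

**Proof of Theorem 4.** Apply (13) to $\hat P$. By Theorem 3, the resulting embedding has $\mathcal R(v)\le(1+O(\delta))\bar\nu_d$, and it has $\operatorname{rank}\hat P$ components. Since $\delta$ is arbitrary, Theorem 2 forces $\operatorname{rank}\hat P\to\infty$.

Scale and dilate $v$ so that $N(v)=L(v)=1$. Put $p_a'=\|v_a\|_2^2$, so that $\sum_a|p_a'-p_a|=O(\delta)$, and let $X(\xi)=\pi|\xi|/\sqrt d$. Write $o_d(1)$ for quantities that depend only on $d$ and tend to zero as $d\to\infty$. Theorem 1 gives

$$\int X^2|\hat v|^2=\frac{T(v)}{4d}\le1+o_d(1)+O(\delta).$$

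Since $\|\phi_v\|_1\le1$, Lemma S2 with $\alpha=1$ gives $\int X|\hat v|^2\ge1-o_d(1)$. Therefore

$$\sum_a\|(X-1)\hat v_a\|_2^2\le o_d(1)+O(\delta).\tag{14}$$

If $p_a\ge1.03^{-d}$ and $\delta$ is small, then $p_a'\ge1.03^{-d}/2$. By Nash's inequality and (4),

$$\|X\hat v_a\|_2^2\ge\frac{\nu_d}{4d}(p_a')^{1+2/d}\ge1.002^2\,p_a'$$

for all large $d$, because $(\pi e/8)/1.03^2>1.006$. The triangle inequality then gives $\|(X-1)\hat v_a\|_2^2\ge0.002^2p_a'$. Sum over these $a$, apply (14), and let $\delta\to0$. For the finitely many remaining $d$, take $\varepsilon_d=1$. ∎

## References

Biane P (1997). On the free convolution with a semi-circular distribution. Indiana University Mathematics Journal, 46:705–718.

Burago D, Ivanov S, and Kurylev Y (2014). A graph discretization of the Laplace–Beltrami operator. Journal of Spectral Theory, 4:675–714.

Calder J and García Trillos N (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. Applied and Computational Harmonic Analysis, 60:123–175.

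Carlen EA and Loss M (1993). Sharp constant in Nash's inequality. International Mathematics Research Notices, 1993(7):213–215.

Edwin R (2026). Fourier inequalities and sign uncertainty II. arXiv:2611.08224.

Lai R, Lu J, and Osher S (2015). Density matrix minimization with ℓ₁ regularization. Communications in Mathematical Sciences, 13. arXiv:1403.1525.

Lions PL (1984). The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. Annales de l'Institut Henri Poincaré C, 1:109–145.

Lu C, Feng J, Lin Z, and Yan S (2018). Nonconvex sparse spectral clustering by alternating direction method of multipliers and its convergence analysis. In AAAI. arXiv:1712.02979.

Lu C, Yan S, and Lin Z (2016). Convex sparse spectral clustering: single-view to multi-view. IEEE Transactions on Image Processing, 25(6):2833–2843.

Nash J (1958). Continuity of solutions of parabolic and elliptic equations. American Journal of Mathematics, 80:931–954.

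OpenAI (2026). Ten advances in mathematics and theoretical computer science. Preprint.

Ozoliņš V, Lai R, Caflisch R, and Osher S (2013). Compressed modes for variational problems in mathematics and physics. Proceedings of the National Academy of Sciences, 110:18368–18373.

Park S, Xu H, and Zhao H (2021). Integrating multidimensional data for clustering analysis with applications to cancer patient data. Journal of the American Statistical Association, 116(533):14–26.

Raghavendra P, Steurer D, and Tetali P (2010). Approximations for the isoperimetric and spectral profile of graphs and related parameters. In STOC, pages 631–640.

Stein EM (1970). Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

Vu VQ, Cho J, Lei J, and Rohe K (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. In NIPS.

Zubrilina N (2026). Beyond Cohn–Elkies. arXiv:2612.31342.
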